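\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\sD}{\mathscr D}
\newcommand{\sH}{\mathscr H}
\newcommand{\sL}{\mathscr L}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmsa}{\textsc{LMSA}}
\newcommand{\lift}{\textsc{Lift-and-Probe}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\conv}{conv}

\title{Multiple-Source Adaptation with Convex Losses:\\
A Computational Threshold at Discrepancy $1/p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational cost of adapting, with few labels, to a target that lies within discrepancy $\Delta$ of an unknown mixture of $p$ sources. The model selection algorithm of Mansour, Mohri, Ro, Suresh and Wu needs about $p$ target labels in any dimension $d$, but takes time exponential in $p$. We show that for convex losses tractability is governed by the product $p\Delta$. For every bounded convex loss on every convex body, we give a polynomial-time algorithm with excess risk $\epsilon$ from $\widetilde O(p^3/\epsilon^4)$ target labels, provided $\Delta$ is at most $\epsilon^2/p$ up to a logarithm. Conversely, constant accuracy requires $2^{\Omega(p\Delta)}$ oracle calls. Hardness persists without oracles. If one-way functions exist, there are explicit least-squares, logistic and classification problems, on which training takes polynomial time and $\Delta=p^{-\Omega(1)}$, where no polynomial-time learner succeeds with any prescribed polynomial number of labels in $p$. If exponentially secure pseudorandom generators exist, the exponential running time of model selection is optimal.
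\end{abstract}

\section{Introduction}

Labeled data from the distribution on which a predictor will be used is often scarce, while data from related domains is plentiful. The learner must then decide how much weight to give each of these sources, with only a small target sample to guide the choice. How much computation does this decision take, if training for any one choice of weights is easy?

The theory of adaptation measures the distance between domains through the hypothesis set \citep{bendavid,mmr09}, and with several sources it usually assumes that the target is close to a mixture of them \citep{mmr08}. \citet{source} showed that this assumption makes the number of target labels independent of the hypothesis set. Their algorithm, \lmsa, trains a model for each mixture in a grid and validates these models on the target. Its excess risk is $2\Delta+\widetilde O(\sqrt{p/m_0})$ with $m_0$ labels, but the grid is exponential in the number $p$ of sources. For convex losses they proposed two faster methods, \textsc{LMSA-Boost} and \textsc{LMSA-Min-max}. The first searches the same grid by coordinate descent, and the second is a heuristic for a problem that is not jointly convex.

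Other approaches also stop short of a general polynomial bound. \citet{faw} use tree search for smooth, strongly convex risks, at a cost exponential in a near-optimality dimension. \citet{deng} prove convergence to a stationary point of a discrepancy objective. \citet{thudi} obtain a convex problem when the class contains the Bayes predictors. \citet{wegel} replace the grid by a cover of the Pareto front, which can be much smaller but remains exponential in the worst case.

This paper determines how large a discrepancy an efficient general-purpose learner can tolerate with convex losses. At constant accuracy the answer is $1/p$, up to logarithms.
\begin{itemize}
\item \emph{Below the threshold, every convex problem is tractable} (Theorem~\ref{thm:alg}). We need no smoothness, no strong convexity, no Lipschitz bound and no special geometry. The number of target labels depends only logarithmically on $d$.
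\item \emph{Above it, $2^{\Omega(p\Delta)}$ oracle calls are necessary} (Theorem~\ref{thm:oracle}).
\item \emph{Seeing the problem explicitly does not rescue the guarantee of \lmsa} (Theorem~\ref{thm:crypto}). Assuming one-way functions, polynomial-time learners must multiply the discrepancy by a power of $p$, or else use nearly $d$ labels. Under an assumption on noisy XOR, a similar gap holds for max-norm matrix prediction (Proposition~\ref{prop:xor}).
\end{itemize}

Amplification of approximation errors is known in related settings. For linear bandits with explicit features the factor is of order $\sqrt p$ in dimension $p$ \citep{du,lsw}. For approximately convex minimization it is polynomial in the ambient dimension \citep{belloni,rl}. Our features are the vectors of source risks, and we cannot optimize over them in arbitrary directions, because a signed combination of convex risks is not convex. This is the main obstacle for the algorithm. Cryptographic gaps between statistical and computational sample complexity originate with \citet{dgr} and \citet{servedio}.

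Section~\ref{sec:prelim} formulates the problem, and Section~\ref{sec:fixed} recalls the baselines. Section~\ref{sec:unknown} contains the algorithm and the lower bounds. Section~\ref{sec:alt} draws consequences for other techniques.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Definitions and notation}

We identify a hypothesis with its parameter vector. The hypothesis set $\sH\subset\RR^d$ is compact and convex. After a shift and a rescaling, it contains the unit ball and lies in the ball of radius $\kappa$. The loss on each example takes values in $[0,1]$ on $\sH$ and is convex on a neighborhood of $\sH$. We write $|\cdot|$ for the Euclidean norm.

The target is $\sD_0$, the sources are $\sD_1,\dots,\sD_p$, and $\sL_k$ is the risk under $\sD_k$. For $\lambda$ in the simplex $\Delta_p$, let
\[
v(h)=(\sL_1(h),\dots,\sL_p(h)),\qquad \sL_\lambda(h)=\ip{\lambda}{v(h)} .
\]
Thus $\sL_\lambda$ is the risk under $\sD_\lambda=\sum_k\lambda_k\sD_k$. The label discrepancy \citep{mm12} from the target to the nearest mixture is
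\[
\Delta=\min_{\lambda\in\Delta_p}\disc_\sH(\sD_0,\sD_\lambda),\qquad
\disc_\sH(\sD_0,\sD_\lambda)=\max_{h\in\sH}|\sL_0(h)-\sL_\lambda(h)| .
\]
Let $\lambda^*$ attain the minimum, and let $h^*$ minimize $\sL_{\lambda^*}$.

\subsection{Problem formulation}

The learner has a separation oracle for $\sH$, the values and subgradients of the source risks, and $m_0$ independent target examples. It seeks a predictor $h$ with small excess risk $\sL_0(h)-\min_{\sH}\sL_0$. For our algorithm, running time counts oracle calls, real arithmetic operations and Gaussian draws.

Finite source samples are covered by taking each $\sD_k$, $k\ge1$, to be an empirical distribution. By the triangle inequality, $2\Delta$ is then at most the benchmark $\min_\lambda\mathcal E(\lambda)$ of \citet{source}, which adds the source estimation error to the discrepancy.

\section{Fixed target mixture}
\label{sec:fixed}

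If $\lambda^*$ is known, one convex program suffices, since
\begin{equation}
\label{eq:fixed}
\sL_0(h)-\min_\sH\sL_0\le \sL_{\lambda^*}(h)-\sL_{\lambda^*}(h^*)+2\Delta\qquad\text{for all }h\in\sH .
\end{equation}
\lmsa\ solves this program for each of the $O(1/\epsilon)^p$ points of an $\ell_1$ cover of $\Delta_p$. It reaches excess risk $2\Delta+\epsilon$ with $\widetilde O(p/\epsilon^2)$ labels. Training on the target alone takes polynomial time but can require $\Omega(d)$ labels, as for the linear loss on the cube. We ask when one can avoid both the exponential time and the polynomial dependence of $m_0$ on $d$.

\section{Unknown target mixture}
\label{sec:unknown}

Evaluating a hypothesis on target examples gives an approximate linear equation for $\lambda^*$. We call such an evaluation a \emph{probe}. The probes made so far confine $\lambda^*$ to an ellipsoid. As in linear bandits \citep{aps}, one would like to minimize $\sL_\lambda(h)$ jointly over $h$ and over $\lambda$ in that ellipsoid, but this problem is not convex.

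We relax it by giving each source its own hypothesis. These hypotheses are tied together by products of constraints, in the manner of \citet{sa}. The key step is a dichotomy: either their average is nearly as good as the relaxed solution, or a random perturbation of the average is an informative probe.

\subsection{\lift\ algorithm}

Fix $\epsilon,\delta\in(0,1)$. For a large absolute constant $C_0$, set
\[
K=\Big\lceil C_0\log\frac{2pd\log(e\kappa)}{\epsilon\delta}\Big\rceil,\qquad
\eta=\frac\epsilon5,\qquad R=\frac{\eta^2}{48\sqrt p},\qquad \rho=\frac{R}{3K\sqrt p}.
\]
A probe of $h$ records $v(h)$ and the mean loss $c$ of $h$ on $\lceil 2K/\rho^2\rceil$ fresh target examples. Given the recorded pairs $(v_s,c_s)$, let
\[
M=\rho^2I+\sum_sv_sv_s^\top=B^\top B,\qquad \theta=M^{-1}\sum_sc_sv_s ,
\]
where $B$ is a Cholesky factor. Call $h\in\sH$ \emph{novel} if $|B^{-\top}v(h)|>1$.

The relaxation has domain and objective
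\[
X=\{(\lambda,z_1,\dots,z_p):\lambda\in\Delta_p,\ z_k\in\lambda_k\sH\},\qquad
F(\lambda,z)=\sum_k\lambda_k\sL_k(h_k),
\]
where $h_k=z_k/\lambda_k$, and $h_k=0$ if $\lambda_k=0$. As a sum of perspectives, $F$ is convex, with values in $[0,1]$. For $\gamma\in\RR^p$, put $q_k(\gamma)=R+\ip{\gamma}{B(e_k-\theta)}$ and consider the constraint
\begin{equation}
\label{eq:lift}
\sum_kq_k(\gamma)\,(\lambda_k,z_k)\in\{(a,u):a\ge0,\ u\in a\sH\}.
\end{equation}
It is convex in $(\lambda,z)$, and also in $\gamma$. When all the $h_k$ coincide, it says only that $\ip{\gamma}{B(\lambda-\theta)}\ge-R$. Let $\Gamma(\lambda,z)$ be the set of $\gamma$ such that \eqref{eq:lift} holds at both $\gamma$ and $-\gamma$. Call $(\lambda,z)\in X$ \emph{admissible} if $\Gamma(\lambda,z)$ has standard Gaussian measure at least $1/2$. Finally, define
\[
\bar h=\sum_kz_k,\qquad Z=\sum_k\lambda_k(h_k-\bar h)(Be_k)^\top,\qquad
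W(\gamma)=\bar h+\frac{\eta}{4R}Z\gamma .
\]
The algorithm is given in Figure~\ref{fig:alg}.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.88\textwidth}
\begin{enumerate}
\item Compute $B$ and $\theta$ from the probes made so far.
\item Compute $(\lambda,z)$ by the procedure of Lemma~\ref{lem:solve}.
\item If $\bar h$ is novel, probe it and go to step 1.
\item If $\sL_\lambda(\bar h)\le F(\lambda,z)+3\eta$, return $\bar h$.
\item Draw $\gamma\sim N(0,I_p)$ until $W(\gamma)$ lies in $\sH$ and is novel. Probe it and go to step 1.
\end{enumerate}
\end{minipage}}
\caption{Algorithm \lift. It gives up and returns $0$ if step 2 finds no point or step 5 exceeds $\lceil pK/\rho^2\rceil$ draws.}
\label{fig:alg}
\end{figure}

\begin{theorem}
\label{thm:alg}
\lift\ runs in time polynomial in $p$, $d$, $1/\epsilon$, $\log\kappa$ and $\log(1/\delta)$. It evaluates fewer than $pK$ hypotheses on the target and uses $O(p^3K^4/\epsilon^4)$ target labels. If
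\[
\Delta\le\frac\rho2=\frac{\epsilon^2}{7200\,pK},
\]
then its output has excess risk at most $\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The proof uses three lemmas. The first is the usual determinant argument. Call a probe \emph{accurate} if $|c_s-\ip{\lambda^*}{v_s}|\le\rho$.

\begin{lemma}
\label{lem:probes}
The algorithm makes fewer than $pK$ probes. As long as they are all accurate,
\begin{equation}
\label{eq:conf}
|B(\lambda^*-\theta)|\le\frac{R}{3\sqrt K}.
\end{equation}
\end{lemma}

\begin{proof}
Only novel hypotheses are probed, and each at least doubles $\det M$. Since $|v_s|^2\le p$, after $t$ probes we have
\[
2^t\rho^{2p}\le\det M\le(\operatorname{tr}M/p)^p\le(\rho^2+t)^p .
\]
This fails at $t=pK$, because $2^K>1+pK/\rho^2$ for large $C_0$. Next, $\theta$ minimizes the nonnegative quadratic $Q(u)=\rho^2|u|^2+\sum_s(\ip{u}{v_s}-c_s)^2$, whose Hessian is $2M$. Hence
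\[
|B(\lambda^*-\theta)|^2=Q(\lambda^*)-Q(\theta)\le(t+1)\rho^2\le pK\rho^2=\frac{R^2}{9K}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:solve}
Suppose that \eqref{eq:conf} holds. With probability at least $1-4JK2^{-K}$, a run of $J=O(p^2d^2\log(pK\kappa/\epsilon))$ steps of the ellipsoid method finds an admissible point with $F(\lambda,z)\le\sL_{\lambda^*}(h^*)+\eta$.
\end{lemma}

\begin{proof}
Work in the affine hull of $X$. If the current center is outside $X$, separate it from $X$. Otherwise draw $K$ fresh Gaussian vectors and test \eqref{eq:lift} at each of them and at its negative. If a test fails, separate the center from that constraint, using the oracle for $\sH$. If none fails, accept the center and cut with a subgradient of $F$. Return the accepted point with the least value of $F$.

A center that is not admissible is accepted with probability at most $2^{-K}$. By \eqref{eq:conf} and Gaussian tail bounds, each drawn vector satisfies
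\[
|\ip{\gamma}{B(\lambda^*-\theta)}|\le R/2\qquad\text{and}\qquad|\gamma|\le\sqrt p+\sqrt{2K},
\]
except with probability $3e^{-K}$. Assume that none of these exceptions occurs.

Let $X_0$ be the convex set of points of $X$ that satisfy every tested constraint. It contains $x^*=(\lambda^*,\lambda_1^*h^*,\dots,\lambda_p^*h^*)$, and $F(x^*)=\sL_{\lambda^*}(h^*)$. All tested coefficients $q_k(\pm\gamma)$ are bounded by a polynomial in $pK/\epsilon$. So if $|\lambda-\lambda^*|$ and $|z|$ are at most a suitable inverse polynomial, the left side of \eqref{eq:lift} is a pair $(a,u)$ with $a\ge R/4\ge|u|$, and the constraint holds. Therefore $X_0$ contains a ball of radius $1/\mathrm{poly}(pK/\epsilon)$.

On the set $X_1=(1-\eta)x^*+\eta X_0\subset X_0$ we have $F\le F(x^*)+\eta$. After $J$ steps the ellipsoid has smaller volume than $X_1$, so some cut has removed a point of $X_1$. Only a subgradient cut can do so, and the accepted center at that step has a value no larger than the removed point. (If a subgradient vanishes, its center is optimal and we stop.)
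\end{proof}

The third lemma is the dichotomy. It holds because the gain from giving each source its own hypothesis is bounded by the divergence of a vector field in dimension $p$, whose length measures novelty.

\begin{lemma}
\label{lem:round}
Let $(\lambda,z)$ be admissible. Then $|B(\lambda-\theta)|\le2R$. Moreover, either
\[
\sL_\lambda(\bar h)\le F(\lambda,z)+3\eta,
\]
or $W(\gamma)$ lies in $\sH$ and is novel with probability at least $\rho^2/p$ over $\gamma\sim N(0,I_p)$.
\end{lemma}

\begin{proof}
The set $\Gamma=\Gamma(\lambda,z)$ is closed, convex and symmetric. It contains the ball of radius $1/2$, since otherwise it would lie in a slab of half-width $1/2$, whose Gaussian measure is less than $1/2$. For $\gamma\in\Gamma$, the constraints at $\pm\gamma$ show that
\[
a:=\sum_kq_k(\gamma)\lambda_k=R+\ip{\gamma}{B(\lambda-\theta)}\in[0,2R].
\]
This proves the first claim.

The quantity $q_k(\gamma)-\ip{\gamma}{Be_k}$ does not depend on $k$, and $\sum_k\lambda_k(h_k-\bar h)=0$. Thus, for $\gamma\in\Gamma$,
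\[
Z\gamma=\sum_kq_k(\gamma)\lambda_k(h_k-\bar h)=\sum_kq_k(\gamma)z_k-a\bar h\in a(\sH-\bar h)\subset2R(\sH-\bar h).
\]
It follows that $W(\gamma)\in\sH$ on $(2/\eta)\Gamma$, and that $U(\gamma):=\bar h+Z\gamma/(4R)\in\sH$ on $2\Gamma$. Define
\[
A(\gamma)=B^{-\top}v(W(\gamma))\ \text{ on }2\Gamma,\qquad A(\gamma)=0\ \text{ elsewhere}.
\]
Each function $\sL_k\circ W$ is convex and bounded on $(2/\eta)\Gamma$, which contains the unit neighborhood of $2\Gamma$. So $A$ is Lipschitz on $2\Gamma$ and differentiable at almost every point of it.

Fix such a point $\gamma$. Let $g_k$ be a subgradient of $\sL_k$ at $W=W(\gamma)$, and let $g=\sum_k\lambda_kg_k$. Averaging the inequalities $\sL_k(h_k)\ge\sL_k(W)+\ip{g_k}{h_k-W}$ gives
\begin{equation}
\label{eq:sub}
F(\lambda,z)\ge\sL_\lambda(W)-\ip{g}{W-\bar h}+\sum_k\lambda_k\ip{g_k}{h_k-\bar h}.
\end{equation}
We have $W-\bar h=\frac{\eta}{1-\eta}(U-W)$ and $\ip{g}{U-W}\le\sL_\lambda(U)-\sL_\lambda(W)\le1$. Hence $\ip{g}{W-\bar h}\le2\eta$. If $G$ is the matrix with rows $g_k$, the Jacobian of $A$ is $\frac{\eta}{4R}B^{-\top}GZ$, and
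\[
\operatorname{tr}(B^{-\top}GZ)=\sum_k\lambda_k\operatorname{tr}\big(B^{-\top}G(h_k-\bar h)e_k^\top B^\top\big)=\sum_k\lambda_k\ip{g_k}{h_k-\bar h}.
\]
So \eqref{eq:sub} yields, almost everywhere on $2\Gamma$,
\begin{equation}
\label{eq:div}
F(\lambda,z)\ge\sL_\lambda(W(\gamma))-2\eta+\frac{4R}{\eta}\dv A(\gamma).
\end{equation}

Suppose first that $\E|A|^2>2$. Since $|A|^2\le p/\rho^2$, we get $\Pr(|A|>1)\ge\rho^2/p$, which is the second alternative.

Suppose now that $\E|A|^2\le2$. Let $\psi=\max(0,2-\|\cdot\|_\Gamma)$, where $\|\cdot\|_\Gamma$ is the gauge of $\Gamma$. The function $\psi$ is even, is $2$-Lipschitz, lies in $[0,2]$, vanishes outside $2\Gamma$, and has $\E\psi\ge1/2$. The field $\psi A$ is bounded and Lipschitz on $\RR^p$. Gaussian integration by parts and the Cauchy--Schwarz inequality give
\[
\E[\psi\dv A]=\E\ip{A}{\psi\gamma-\nabla\psi}\ge-\sqrt2\,(2\sqrt p+2)\ge-6\sqrt p .
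\]
Average \eqref{eq:div} with the weight $\psi/\E\psi$. The weighted mean of $W$ is $\bar h$, because $\psi$ is even. By Jensen's inequality,
\[
F(\lambda,z)\ge\sL_\lambda(\bar h)-2\eta-\frac{48R\sqrt p}{\eta}=\sL_\lambda(\bar h)-3\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Lemma~\ref{lem:probes} there are at most $pK$ rounds, which gives the bounds on time and labels. Each probe uses fresh examples and $\Delta\le\rho/2$, so by Hoeffding's inequality it is accurate except with probability $2e^{-K}$. If all earlier steps succeeded, step 2 fails with probability at most $4JK2^{-K}$. By Lemma~\ref{lem:round}, step 5 gives up with probability at most $e^{-K}$. For large $C_0$, these probabilities sum to at most $\delta$ over all rounds.

In the absence of failures, the algorithm returns at step 4 a hypothesis $\bar h$ that is not novel. By \eqref{eq:conf} and Lemma~\ref{lem:round},
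\[
|\sL_{\lambda^*}(\bar h)-\sL_\lambda(\bar h)|\le|B(\lambda^*-\lambda)|\,|B^{-\top}v(\bar h)|\le3R .
\]
Step 4 and Lemma~\ref{lem:solve} then give $\sL_{\lambda^*}(\bar h)\le\sL_{\lambda^*}(h^*)+4\eta+3R$. By \eqref{eq:fixed}, the excess risk is at most $4\eta+3R+\rho\le\epsilon$.
\end{proof}

The learner need not know $\Delta$. It can run the algorithm on half of the target sample for every dyadic $\epsilon$ that this half affords, and validate the outputs on the other half. The resulting excess risk is
\[
\widetilde O\Big(\sqrt{p\Delta}+(p^3/m_0)^{1/4}\Big).
\]

\subsection{Lower bound}

The factor $p$ in the tolerance is necessary, even for linear losses. From now on $h\in[-1,1]^d$ is a function on $d$ inputs, and labels are $\pm1$. The \emph{linear loss} $(1-yh(x))/2$ is the zero-one loss of the randomized classifier with mean $h(x)$. In all our lower bounds the learner may output any predictor with values in $[-1,1]$.

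\begin{theorem}
\label{thm:oracle}
Let $p$ be even and $Q,m_0\ge1$. There are $p$ known sources, in dimension $d=\mathrm{poly}(p,m_0,\log Q)$, with the following property under the linear loss. For every learner that uses $m_0$ target examples and at most $Q$ separation or linear optimization queries about $\sH$, there are a convex $\sH$, valid oracles for it and a target such that
\[
\Delta\le\frac{4\log(32Q)}{p}
\]
and the expected excess risk is at least $1/4$.
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. Linear optimization includes empirical risk minimization on any reweighted or relabeled data. By Theorems~\ref{thm:alg} and~\ref{thm:oracle}, polynomially many oracle calls can tolerate a discrepancy of $1/p$ at constant accuracy, and no more, up to logarithms.

\subsection{Lower bound for explicit problems}

An actual learner sees a description of $\sH$, and might exploit it. The next result allows the class and the sources to be built into the learner. A \emph{learner of size $S$} is a randomized circuit of size $S$ that maps the target sample and a test input to a prediction.

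We consider losses of the form
\begin{equation}
\label{eq:loss}
\varphi(h(x))-\tfrac12\,y\,h(x),\qquad\varphi\text{ even and convex},\quad\varphi(a)\le\varphi(0)+a^2/4 .
\end{equation}
These include the linear loss, the square loss $(h(x)-y)^2/4$ and the logistic loss. Each of the three ranges over an interval of length one.

\begin{theorem}
\label{thm:crypto}
There is an absolute constant $C$ such that the following holds. Let $n,m_0\ge1$, and let $1/\alpha\ge80$ be an integer. Let $\mathsf G$ map $n$ bits to $\lceil C(m_0+n)\log((m_0+n)/\alpha)\rceil$ bits in time $T$. Suppose that no circuit of size $S$ distinguishes its output from uniform with advantage $\alpha^2$. Then there are a polytope $\sH\subset[-1,1]^d$, $p$ explicit sources and a family of targets with these properties for every loss \eqref{eq:loss}.
\begin{itemize}
\item[(i)] The number $p$ depends only on $n$ and $\alpha$. Also $n\le p\le n\alpha^{-C}$ and $d\le\alpha^{-C}(m_0+n)\log(m_0+n)$.
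\item[(ii)] Any rational linear function can be maximized exactly over $\sH$, in time polynomial in $d$, $T$ and its bit length.
\item[(iii)] Every target in the family has $\Delta\le\alpha$.
\item[(iv)] Every learner of size at most $S-\mathrm{poly}(d,T)$ that uses $m_0$ examples has expected excess risk at least $1/20$ on some target in the family.
\end{itemize}
\end{theorem}

By (ii) and the equivalence of optimization and separation \citep{gls}, convex training on any data takes polynomial time.

The proof is in Appendix~\ref{app:crypto}. Properties (ii) and (iii) force the mixture and the target labels to be efficiently computable from each other, while a sample of the labels must hide both. A direct construction would need a key that encrypts itself, whose security does not follow from that of $\mathsf G$. We unroll this circle into a chain of $2/\alpha$ blocks, which alternate between the sources and the target. Each block determines all later ones, and the mismatch at the start of the chain is absorbed by the discrepancy.

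\begin{corollary}
\label{cor:crypto}
\begin{itemize}
\item[(a)] Assume that one-way functions secure against polynomial-size circuits exist. There is an absolute $c>0$ such that for every integer $a\ge1$ there are convex problems, with polynomial-time training, $\Delta\le p^{-c}$ and $d\le p^{a+O(1)}$, on which every polynomial-size learner with $p^a$ labels has worst-case expected excess risk at least $1/20$ for large $p$.
\item[(b)] Assume that generators of every polynomial stretch exist that are secure against size $2^{\Omega(n)}$ with advantage $2^{-\Omega(n)}$. Then for every fixed $\alpha>0$ and $a$, there are convex problems with polynomial-time training and $\Delta\le\alpha$ on which expected excess risk below $1/20$ from $p^a$ labels requires size $2^{\Omega(p)}$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $m_0=p^a$. For (a), take $\alpha=1/n$ and use the generators of \citet{hill}. For (b), keep $\alpha$ fixed and small, so that $p=O(n)$.
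\end{proof}

On these problems \lmsa\ reaches excess risk $2\Delta+1/100$ with $O(p)$ labels and $2^{O(p)}$ training runs. Part (a) shows that in polynomial time the number of labels must instead be $d^{1-O(1/a)}$. Part (b) shows that the exponent in the running time of \lmsa\ has the right order.

\section{Alternative techniques}
\label{sec:alt}

Corollary~\ref{cor:crypto} applies to boosting over the grid, min-max training, discrepancy minimization and tree search alike. None of them can guarantee, in polynomial time and for all convex problems, an excess risk of $p^{o(1)}\Delta+\mathrm{poly}(p,\log d)/\sqrt{m_0}$.

The strong convexity assumed for \textsc{LMSA-Min-max} does not change this when its modulus may be inverse polynomial. In Appendix~\ref{app:crypto}, the target and its mixture share an input marginal $\mu$. Adding the penalty $\frac18\E_\mu[h(x)^2]$ to the loss leaves every discrepancy unchanged. It raises the risk of the comparator used there by $1/32$, so a constant gap remains.

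The class in Theorem~\ref{thm:crypto} is built for the purpose. Under a stronger assumption, a standard class will do. Let $\sH_D$ be the max-norm ball, the set of $D\times D$ matrices with entries $\ip{u_i}{w_j}$ for vectors $u_i,w_j$ of norm at most one. An input is a position in the matrix, and training is a semidefinite program.

We use the following form of the planted noisy XOR assumption \citep[see][]{fpv}. Draw $n^{k/2-\xi}$ uniform tuples $(i_1,\dots,i_k)\in[n]^k$. Label each by $\sigma^1_{i_1}\cdots\sigma^k_{i_k}$, for hidden uniform sign vectors $\sigma^j$, and flip each label with probability $1/4$. The assumption is that, for fixed $k\ge5$ and $\xi>0$, no polynomial-time algorithm distinguishes these labels from uniform ones with constant advantage. The reduction is close to the one by which \citet{bm} relate XOR to tensor completion.

\begin{proposition}
\label{prop:xor}
Fix an integer $a\ge2$ and $\xi\in(0,1/4)$, and let $p=2(n-1)$ and $D=n^a$. Under this assumption, no polynomial-time learner for $\sH_D$ and the linear loss, given the sources explicitly and $D/p$ target labels, has excess risk at most $1/8$ with probability $2/3$ whenever $\Delta\le p^{-1/4+\xi}$.
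\end{proposition}

\begin{proof}
Take $k=2a+1$, so that there are $N=Dn^{1/2-\xi}$ tuples. Read the last $2a$ indices as a position in the matrix, and group the examples by their first index. Each group $i\ge2$ gives two sources: its empirical distribution, and the same with all labels flipped. With high probability group $1$ has at least $2D/n$ examples. Use $D/p$ of them as the target sample and $D/n$ others as a test set.

In the planted case, let $\sD_0$ be the law of an example in group $1$. Some rank-one sign matrix has risk $1/4$ under $\sD_0$. Multiply the labels of group $i$ by $\sigma^1_i\sigma^1_1$, and weight the groups by their sizes. This mixture of sources is the empirical distribution of $\Theta(N)$ independent draws from $\sD_0$. By Grothendieck's inequality, $\sH_D$ lies in twice the convex hull of the at most $4^D$ rank-one sign matrices. Hoeffding's inequality therefore gives $\Delta=O(\sqrt{D/N})\le p^{-1/4+\xi}$ with high probability.

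The test loss is thus at most $3/8+o(1)$ with probability $2/3-o(1)$. With uniform labels it is $1/2\pm o(1)$ with high probability, so the two cases are distinguished.
\end{proof}

Since $O(D)$ labels suffice with no sources at all, the sources save an efficient learner at most a factor $O(p)$. \lmsa\ needs only $O(p)$ labels in total.

\section{Conclusion}

For convex losses, adaptation to an unknown mixture from few labels takes polynomial time when the discrepancy is somewhat below $1/p$, and requires superpolynomially many oracle calls when it is somewhat above. Three quantitative gaps remain. Our algorithm uses $\widetilde O(p^3/\epsilon^4)$ labels, against $\widetilde O(p/\epsilon^2)$ for exhaustive search. We do not know whether the factor $\epsilon^2$ in its tolerance is needed. For explicit problems we prove hardness at discrepancy $p^{-c}$, or about $p^{-1/4}$ under the XOR assumption, and not all the way down to $1/p$.

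\appendix

\section{Proof of Theorem~\ref{thm:oracle}}
\label{app:oracle}

The construction combines two known effects, each worth a factor of about $\sqrt p$. An oracle can hide a long spike in a round body \citep{brieden}, and misspecification can erase small correlations \citep{du,lsw}.

\paragraph{The instance.}
Let $n=p/2$, $k=2\log(32Q)$ and $N=\lceil(m_0+k)p^2\rceil$. The inputs are the disjoint union of $[n]$ and $[N]$, and we write $h=(u,u')$ accordingly. The sources are the point masses at $(i,\pm1)$ for $i\in[n]$. With $C_j(r)=\{u\in[-1,1]^j:|u|\le r\}$, put
\[
\sH_\emptyset=C_n(\sqrt k)\times C_N(\sqrt{m_0}+\sqrt k).
\]
Draw $\sigma\in\{\pm1\}^n$ and $f\in\{\pm1\}^N$ uniformly. The target is uniform on the pairs $(j,f_j)$, and
\[
\sH=\conv\Big(\{(\sigma,f)\}\cup\{(u,u')\in\sH_\emptyset:|\ip{u}{\sigma}|\le k\}\Big).
\]
For the uniform mixture of the sources $(i,\sigma_i)$, the two risks of $(u,u')$ differ by
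\[
\tfrac12\,\big|\ip{u}{\sigma}/n-\ip{u'}{f}/N\big| .
\]
This is zero at $(\sigma,f)$, and at most $k/p+1/p\le2k/p$ at the other generators of $\sH$. This proves the bound on $\Delta$. The best target risk is $0$.

\paragraph{Queries reveal nothing.}
Condition on the target sample and on the learner's coins. Then $\sigma$ is uniform, and $f$ is uniform outside at most $m_0$ known coordinates. Consider the \emph{null run}, in which queries are answered by fixed oracles for $\sH_\emptyset$. This run is now deterministic. Let the oracles for $\sH$ give the null answer whenever it is valid.

A null answer makes at most two assertions. One is that a point $(u,u')\in\sH_\emptyset$ belongs to $\sH$. Since $|u|\le\sqrt k$, Hoeffding's inequality shows that this fails with probability at most $2e^{-k/2}$.

The other is that $\max_\sH\ip{w}{\cdot}\le\max_{\sH_\emptyset}\ip{w}{\cdot}$ for some $w$, which can fail only at $(\sigma,f)$. The support function of $C_j(r)$ is
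\[
w\mapsto\min_{w=w'+w''}\|w'\|_1+r|w''| .
\]
As in \citet{ms}, split each of the two components of $w$ optimally. A failure then requires
\[
\ip{w''_1}{\sigma}>\sqrt k\,|w''_1|\qquad\text{or}\qquad\ip{w''_2}{f}>(\sqrt{m_0}+\sqrt k)\,|w''_2| .
\]
The known coordinates of $f$ contribute at most $\sqrt{m_0}\,|w''_2|$, so each event has probability at most $e^{-k/2}$.

The actual run therefore equals the null run except with probability $4Qe^{-k/2}=1/8$. The output of the null run is independent of the unseen coordinates of $f$, so its expected risk is at least $(1-m_0/N)/2\ge3/8$. The expected excess risk is thus at least $1/4$ on average over $(\sigma,f)$, and hence for some $(\sigma,f)$. \qed

\section{Proof of Theorem~\ref{thm:crypto}}
\label{app:crypto}

The \emph{correlation} of two vectors in $\RR^N$ is their inner product divided by $N$.

\subsection{A code and its decoys}

We use two published facts.
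\begin{itemize}
\item In polynomial time, one can construct a code that maps $b$ bits to $b\beta^{-O(1)}$ signs, with pairwise correlations at most $\beta$ in absolute value \citep{nn}.
\item Given $E$ distinct points of $\mathbb F_q^2$, one can list, in time polynomial in $q$, all polynomials of degree less than $k$ whose graphs contain more than $\sqrt{kE}$ of them \citep{gs}.
\end{itemize}
Let $L=65k/\alpha^4$ and $q=2^b\ge2L$. Encode a polynomial $P$ of degree less than $k$ over $\mathbb F_q$ by evaluating it at $L$ fixed points and applying the first code, with $\beta=\alpha^2/8$, to each value. The result is a word $\mathsf C(P)\in\{\pm1\}^N$, where $N\le kb\alpha^{-O(1)}$. Distinct codewords have absolute correlation at most $k/L+\beta\le\alpha$.

A \emph{decoy} is a vector $u\in[-1,1]^N$ with $\|u\|_1\le\alpha N$. Its absolute correlation with any codeword is also at most $\alpha$. The largest inner product of $w\in\RR^N$ with a decoy, denoted $\Phi(w)$, is the sum of the $\alpha N$ largest magnitudes of entries of $w$.

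\begin{lemma}
\label{lem:code}
Given a rational $w$, all $P$ with $\ip{\mathsf C(P)}{w}>\Phi(w)$ can be listed in time polynomial in $q$, $N$ and the bit length of $w$.
\end{lemma}

\begin{proof}
Let $\tau$ be the $\alpha N$-th largest magnitude in $w$, and let $w'$ be $w$ clipped to $[-\tau,\tau]$. Then $\Phi(w)=\|w-w'\|_1+\tau\alpha N$. If some $P$ qualifies, it follows that $\tau>0$ and that $\mathsf C(P)$ has correlation greater than $\alpha$ with $w'/\tau\in[-1,1]^N$.

At each evaluation point, list the field elements whose encoding has correlation at least $\alpha/2$ with the corresponding part of $w'/\tau$. If there are $s$ of them, the Cauchy--Schwarz inequality applied to the sum of their encodings gives $(s\alpha/2)^2\le s+s^2\beta$. Hence $s\le8/\alpha^2$, and we obtain $E\le8L/\alpha^2$ points of $\mathbb F_q^2$. The graph of $P$ contains at least $\alpha L/2>\sqrt{kE}$ of them. Apply the second fact and discard the polynomials that do not qualify.
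\end{proof}

\subsection{The construction}

We use the code with two sets of parameters.
\begin{itemize}
\item The \emph{short} code has $b=\lceil\log_2(130n/\alpha^4)\rceil$ and $k=\lceil n/b\rceil$. It encodes seeds $s\in\{0,1\}^n$, padded and read as polynomials.
\item The \emph{long} code has $k=m_0+1+n$ and $b=\lceil\log_2(130k/\alpha^4)\rceil$. We read the first $kb$ bits of $\mathsf G(s)$ as one of its polynomials.
\end{itemize}
For the long code, reserve $n$ field elements that are not evaluation points. Let $\mathrm{next}(P)\in\{0,1\}^n$ consist of the first bits of the values of $P$ at those elements.

Let $t=1/\alpha$. The input space consists of $2t$ blocks. Odd blocks have the length of the short code, and their \emph{states} are seeds. Even blocks have the length of the long code, and their states are polynomials. A state in any block determines states in all later blocks by the rules
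\[
s\mapsto\mathsf G(s),\qquad P\mapsto\mathrm{next}(P).
\]
The second rule is secret sharing \citep{shamir}. The alternation of expansion and extraction resembles that of leakage-resilient stream ciphers \citep{dp}.

A \emph{basic hypothesis} is specified by an index $j\in\{1,\dots,2t+1\}$, a decoy for each block before $j$, and a state for block $j$ if $j\le2t$. On block $j$ and on each later block, it equals the codeword of the state there. Let $\sH$ be the convex hull of the basic hypotheses. It is a polytope containing $[-\alpha,\alpha]^d$.

Let $\mu_{\rm odd}$ and $\mu_{\rm even}$ be the uniform distributions on the odd and on the even blocks, and let $\mu$ be their average. There is one source for each input $x$ in an odd block and each label $y$. With probability $1/2$ it outputs $(x,y)$. Otherwise it outputs a draw from $\mu_{\rm even}$ with a uniform label. Property (i) follows from the code lengths.

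There is one target for each seed $s$. Let $f$ be the basic hypothesis with $j=1$ and state $s$. The target draws $x\sim\mu$, and labels it by $f(x)$ on even blocks and uniformly on odd blocks.

\subsection{Verification}

\paragraph{Training is efficient.}
Given $w\in\RR^d$, choose a basic hypothesis that maximizes $\ip{w}{\cdot}$, with $j$ as large as possible. Suppose that $j\le2t$. Then its codeword on block $j$ strictly beats every decoy on that block. Otherwise we could replace the codeword by the best decoy and obtain a maximizer with index $j+1$. So its state on block $j$ is in the list of Lemma~\ref{lem:code}.

It therefore suffices to try $j=2t+1$, and every $j\le2t$ with every listed state, using the best decoys on the earlier blocks. This proves (ii).

\paragraph{The discrepancy is small.}
Let $\lambda$ be uniform on the sources $(x,f(x))$. Then $\sD_\lambda$ has marginal $\mu$, with labels given by $f$ on odd blocks and uniform on even blocks. Write
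\[
r_{\rm odd}(h)=\E_{\mu_{\rm odd}}[hf],\qquad r_{\rm even}(h)=\E_{\mu_{\rm even}}[hf].
\]
For every predictor $h$,
\begin{equation}
\label{eq:risks}
\sL_\lambda(h)=\E_\mu\varphi(h)-\tfrac14r_{\rm odd}(h),\qquad
\sL_0(h)=\E_\mu\varphi(h)-\tfrac14r_{\rm even}(h).
\end{equation}
If a basic hypothesis has the same state as $f$ on some block, it does so on all later blocks. Such blocks thus form a suffix, in which the numbers of odd and even blocks differ by at most one. On every other block its absolute correlation with $f$ is at most $\alpha$. Hence $|r_{\rm odd}-r_{\rm even}|\le1/t+2\alpha=3\alpha$. By linearity this holds on all of $\sH$, which proves (iii).

\paragraph{Prediction is hard.}
Draw a uniform seed, a target sample, and a test input $x\sim\mu_{\rm even}$. We bound $\E[\hat h(x)f(x)]$, where $\hat h$ is the learner's predictor. Let $P_1,\dots,P_t$ be the states of the even blocks. The experiment reads at most $m_0+1$ values of each $P_i$, at points that are independent of the polynomials.

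In hybrid $i$, let $P_1,\dots,P_i$ be independent and uniform, and let the later states follow the rules. Hybrid $0$ is the real experiment. Any $m_0+1+n$ values of a uniform polynomial at distinct points are independent and uniform. So in hybrid $i-1$, the seed that generates $P_i$ is uniform and independent of everything read from earlier blocks.

Consequently, a circuit that takes its challenge string as $P_i$, draws the earlier polynomials itself and computes the later ones simulates hybrid $i-1$ or hybrid $i$ exactly, according to whether the challenge is an output of $\mathsf G$ or uniform. The circuit accepts with probability $(1+\hat h(x)f(x))/2$. By the security of $\mathsf G$, each of the $t$ steps changes $\E[\hat h(x)f(x)]$ by at most $2\alpha^2$. The total change is at most $2\alpha$.

Consider hybrid $t$. Except with probability $m_0/L\le\alpha$, the field element that determines $f(x)$ was not read for the sample. It is then uniform and independent of $\hat h(x)$. Let $\bar u$ be the mean of the encodings of all field elements. Its mean square entry is the average pairwise correlation of these encodings, which is at most $1/q+\beta\le\alpha^2$. Its mean absolute entry is thus at most $\alpha$. Hence $\E[\hat h(x)f(x)]\le2\alpha$ in hybrid $t$, and $\E\,r_{\rm even}(\hat h)\le4\alpha$ in the real experiment.

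Since $\varphi\ge\varphi(0)$, equation \eqref{eq:risks} gives $\E\,\sL_0(\hat h)\ge\varphi(0)-\alpha$. On the other hand, $f/2\in\sH$, and
\[
\sL_0(f/2)=\varphi(1/2)-\tfrac18\le\varphi(0)-\tfrac1{16}.
\]
The expected excess risk is therefore at least $1/16-\alpha\ge1/20$ on average over the seed, and hence for some seed. This proves (iv). \qed

\end{document}
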